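\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Mlt}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\mn}{\mathit{mn}}
\newcommand{\hg}{\mathit{hg}}
\newcommand{\shg}{\mathit{shg}}
\newcommand{\DDir}{\mathit{DDir}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Overdrawing Urns with the Least Negative Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

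\begin{abstract}
Drawing from an urn without replacement is a mixture of draws with replacement, provided the mixing measure may be signed. Jacobs and Stein construct one such measure, the dual Dirichlet distribution, and use it to draw more balls than the urn contains. This paper determines how much negative probability is unavoidable. For every urn, the least total variation of a mixing measure is given by a formula involving a planar random walk, up to a factor that depends only on the number of colours. The dual Dirichlet distribution is optimal up to a constant, as long as no colour fills nearly the whole urn. For $L$ balls of $n$ colours the worst case has exact order $2^L L^{1/4}$ if $n=3$, $2^L L^{1/2}\log L$ if $n=4$, and $2^L L^{(n-3)/2}$ if $n\geq 5$. This is also the exact order of the sup-norm condition number of the Bernstein basis on a simplex.
\end{abstract}

\section{Introduction}

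An urn $\upsilon$ with $L$ coloured balls admits hypergeometric draws, without replacement, of each size $K\leq L$. Multinomial draws, with replacement, exist in all sizes. The main theorem of Jacobs and Stein~\cite[Theorem~13]{JS} connects the two by a De Finetti factorisation
\begin{equation}\label{FactorEqn}
\hg[K](\upsilon)=\int \mn[K](x)\,d\mu(x)\qquad (K\leq L),
\end{equation}
in which $\mu=\DDir(\upsilon)$ is their signed \emph{dual Dirichlet} distribution. The right-hand side also makes sense for $K>L$, and it defines their signed hypergeometric distribution $\shg[K](\upsilon)$.

Signed solutions of~\eqref{FactorEqn} go back to Jaynes~\cite{Jaynes} and to Kerns and Sz\'ekely~\cite{KS}, and they are not unique. It is natural to compare them by their total variation, which is one plus twice their negative mass. Janson, Konstantopoulos and Yuan~\cite[\S4.8]{JKY} ask for the best bound on it, and Janson~\cite{Janson} relates this question to tensor norms on $\ell_1$. We study it in the setting of~\cite{JS}, where the number $n$ of colours is fixed.

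By duality, the worst case over all urns of size $L$ is the sup-norm condition number of the Bernstein basis of degree $L$ on a simplex. For two colours it is known to have order $2^L$, see~\cite{Lyche}. For more colours Lyche and Scherer~\cite{LS} bound it by $2^L$ times a power of $L$. For instance, the least eigenvalue $L!^2/(2L+n-1)!$ of the Gram matrix of the basis, which follows from~\cite{Derriennic}, gives the bound $O(2^L L^{n/2-3/4})$. To our knowledge the true order was not known for any $n\geq3$.

Our answer applies to each individual urn, and it is easiest to describe when no colour has a majority. Take one step in the plane for each colour $j$, in a uniformly random direction, with the number $\upsilon_j$ of balls of that colour as its length. Let $W$ be the endpoint. Then the least total variation in~\eqref{FactorEqn} is, up to a factor depending only on $n$,
\[
2^L\cdot\frac{\E\exp\big(-|W|^2/4L\big)}{\mn[L](\upsilon/L)(\upsilon)}.
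\]
The numerator measures how often the walk nearly closes up. The denominator is the probability that $L$ draws with replacement reproduce the urn. The upper bound comes from Cauchy's formula. For the lower bound we multiply derivatives of Hermite functions, one for each colour. Their Gaussian factors combine to a constant on the simplex, which leaves a bounded polynomial.

This paper contributes the following, see Theorem~\ref{MainThm} and Corollary~\ref{WorstCor}.
\begin{enumerate}
\item Matching upper and lower bounds on the total variation in~\eqref{FactorEqn}, for every urn.
\item The same bounds for a single overdraw of any size $K\geq L^2$.
\item A proof that the factorisation of Jacobs and Stein is optimal up to a constant, unless the urn is nearly monochrome.
\item The exact order of the worst case, for every fixed number of colours.
\end{enumerate}

\section{Multisets and draws}

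We fix $n\geq2$ and use colours $j\in\{0,\dots,n-1\}$. We write $F\lesssim G$, or $F=O(G)$, if $|F|\leq CG$ for a constant $C$ that depends only on $n$ and on parameters that are declared to be fixed. If $F\lesssim G\lesssim F$ we write $F\asymp G$.

A multiset $\varphi=\sum_j\varphi_j\ket{j}$ has multiplicities $\varphi_j\in\mathbb{N}$ and size $\sum_j\varphi_j$. The multisets of size $K$ form the set $\Mlt[K]$. For $\varphi\in\Mlt[K]$ and $z\in\C^n$ put, with $0^0=1$,
\[
\varphi!=\prod_j\varphi_j!,\qquad z^\varphi=\prod_j z_j^{\varphi_j},\qquad
\mm_\varphi(z)=\frac{K!}{\varphi!}\,z^\varphi,\qquad s(z)=\sum_j z_j .
\]
The simplex $\Delta^n=\{x\in\R_{\geq0}^n : s(x)=1\}$ carries the measure $dx=dx_1\cdots dx_{n-1}$, of total mass $1/(n-1)!$. For $x\in\Delta^n$ and $\upsilon\in\Mlt[L]$ with $L\geq K$, the multinomial and hypergeometric distributions on $\Mlt[K]$ are
\[
\mn[K](x)(\varphi)=\mm_\varphi(x),\qquad
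\hg[K](\upsilon)(\varphi)=\prod_j\binom{\upsilon_j}{\varphi_j}\Big/\binom{L}{K}.
\]
The multinomial theorem relates them: for $\varphi\in\Mlt[k]$ and $K\geq k$,
\begin{equation}\label{HgMnEqn}
\sum_{\psi\in\Mlt[K]}\hg[k](\psi)(\varphi)\,\mm_\psi(z)=s(z)^{K-k}\,\mm_\varphi(z).
\end{equation}
If $\varphi\in\Mlt[K]$ is non-empty and $\varphi_k$ is its largest multiplicity, Stirling's formula gives
\begin{equation}\label{StirlingEqn}
\mm_\varphi(\varphi/K)\asymp\prod_{j\neq k}(1+\varphi_j)^{-1/2}.
\end{equation}

Let $P_L$ be the space of real homogeneous polynomials of degree $L$ in $n$ variables, with norm $\|p\|_\infty=\max_{\Delta^n}|p|$. Each $p\in P_L$ has \emph{Bernstein coefficients} $p_\varphi$, given by $p=\sum_{\varphi\in\Mlt[L]}p_\varphi\mm_\varphi$.

Throughout, $\theta_0,\dots,\theta_{n-1}$ are independent uniform angles. If $r\in\R^n_{\geq0}$ has the same support as $\varphi$, Cauchy's formula reads
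\begin{equation}\label{CauchyEqn}
p_\varphi=\E\,\frac{p(z)}{\mm_\varphi(z)}\qquad\text{where } z_j=r_je^{\ii\theta_j}.
\end{equation}
If $r$ is a probability vector with largest entry $r_k$, and $\tau_j\in[-\pi,\pi]$ represents $\theta_j-\theta_k$, then
\begin{equation}\label{AlignEqn}
1-\Big|\sum_j r_je^{\ii\theta_j}\Big|^2=\sum_{j,l}r_jr_l\big(1-\cos(\tau_j-\tau_l)\big)\asymp\sum_{j\neq k}r_j\tau_j^2 .
\end{equation}
For the lower bound keep the terms with $l=k$ and use $r_k\geq1/n$. For the upper bound use $1-\cos(\tau_j-\tau_l)\leq\tau_j^2+\tau_l^2$.

\section{Signed mixtures and overdraws}

We write $\|\cdot\|_1$ for the total variation norm of a signed measure, discrete or continuous.

\begin{definition}
Let $\upsilon\in\Mlt[L]$ be an urn, with $L\geq1$.
\begin{enumerate}
\item A finite signed measure $\mu$ on $\Delta^n$ \emph{represents} $\upsilon$ if~\eqref{FactorEqn} holds. We write $N(\upsilon)$ for the infimum of $\|\mu\|_1$ over all such $\mu$.
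\item For $K\geq L$, an \emph{overdraw} of size $K$ is a signed distribution $\sigma$ on $\Mlt[K]$ with $\sum_\psi\sigma(\psi)\,\hg[L](\psi)=1\ket{\upsilon}$, the point mass at $\upsilon$. We write $N_K(\upsilon)$ for the infimum of $\|\sigma\|_1$ over all such $\sigma$.
\end{enumerate}
\end{definition}

The second condition says that deleting $K-L$ random balls from the overdraw returns the urn. It holds for every extension of the hypergeometric distributions that is compatible with deleting a random ball.

\begin{lemma}\label{DualityLem}
Let $\upsilon\in\Mlt[L]$ and $K\geq L\geq1$.
\begin{enumerate}
\item If $\mu$ represents $\upsilon$, then $\int\mn[K](x)\,d\mu(x)$ is an overdraw of norm at most $\|\mu\|_1$. Hence $1\leq N_K(\upsilon)\leq N(\upsilon)$.
\item $N(\upsilon)=\max\{|p_\upsilon| : p\in P_L,\ \|p\|_\infty\leq1\}$.
\item $N(\upsilon)$ does not change if the colours absent from $\upsilon$ are discarded.
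\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from~\eqref{HgMnEqn}. That equation also shows that~\eqref{FactorEqn} follows from its case $K=L$, which says that $\int p\,d\mu=p_\upsilon$ for all $p\in P_L$. The second item then follows from the Hahn--Banach and Riesz theorems.

For the third, a polynomial can be restricted by setting the absent variables to zero. Conversely, it can be extended by adding the sum of the absent variables to one present variable. Neither operation changes $p_\upsilon$ or increases the norm.
\end{proof}

\section{The walk of an urn}

From now on $\upsilon$ is an urn of size $L\geq1$, with its colours ordered so that $\upsilon_0\geq\upsilon_1\geq\cdots$. We put
\[
a=\upsilon/L,\qquad A=\upsilon_0,\qquad M=L-A,\qquad D=\max(A-M,0).
\]
So $D>0$ precisely when one colour has a strict majority.

\begin{definition}\label{GammaDef}
The \emph{walk} of $\upsilon$ is $W=\sum_j\upsilon_je^{\ii\theta_j}$. By the polygon inequality the least possible value of $|W|$ is $D$. We define
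\[
X=\frac{|W|^2-D^2}{L},\qquad
B=\begin{cases}2^L&\text{if }D=0,\\ L^L/(A^AM^M)&\text{if }D>0,\end{cases}\qquad
\Gamma(\upsilon)=\frac{B}{\mm_\upsilon(a)}\;\E e^{-X/4}.
\]
\end{definition}

When $D>0$ and $M>0$ we use adapted coordinates. Put $b_j=\upsilon_j/M$ for $j\geq1$, and
\[
V=\sum_{j\geq1}b_je^{\ii\theta_j},\qquad \rho=|V|=1-\delta,\qquad e^{\ii\theta_0}=-e^{\ii\tau}\,V/|V|.
\]
The angle $\tau\in[-\pi,\pi]$ is uniform and independent of $\theta_1,\dots,\theta_{n-1}$. Since $|W|=|Ae^{\ii\tau}-M\rho|$,
\begin{equation}\label{XEqn}
X=\frac{2DM}{L}\,\delta+\frac{M^2}{L}\,\delta^2+\frac{2AM}{L}\,\rho\,(1-\cos\tau).
\end{equation}
We compare $X$ with $Y=M\tau^2+M\varepsilon\delta$, where
\[
\varepsilon=D/L+L^{-1/2}.
\]

\begin{lemma}\label{WalkLem}
The walk has the following properties.
\begin{enumerate}
\item For every urn, $\E e^{-X}\gtrsim L^{-n/2}$.
\item If $D=0$, then $\E e^{-X/4}\lesssim\E e^{-X}$.
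\item If $D>0$ and $M>0$, then $Y\lesssim 1+X$, and for each fixed $\kappa>0$,
\[
\E e^{-X/4}\asymp\E e^{-\kappa Y}\asymp\PP(Y\leq1)\asymp M^{-1/2}\prod_{j\geq2}(1+\varepsilon\upsilon_j)^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, expand $|W|^2=\sum_{j,l}\upsilon_j\upsilon_l\cos(\theta_j-\theta_l)$ at a point where it is minimal. Taylor's theorem gives $X\leq2$ when every angle is within $L^{-1/2}$ of that point. The second item is proved in Appendix~\ref{ProofAppendix}.

For the third item, the first two terms of~\eqref{XEqn} add up to at least $M\varepsilon\delta-1$, since $y^2\geq y-1$ for $y=M\delta/\sqrt L$. If $\delta\geq1/2$ they add up to at least $M/8$, and if $\delta\leq1/2$ the third term is at least $M\tau^2/\pi^2$. Hence $Y\lesssim1+X$. In the other direction, \eqref{XEqn} gives $X\leq2Y+Y^2$, so that $\E e^{-X/4}\gtrsim\PP(Y\leq1)$. Finally, \eqref{AlignEqn} applied to $b$ gives
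\[
Y\asymp M\tau^2+\sum_{j\geq2}\varepsilon\upsilon_j\tau_j^2,
\]
with $\tau,\tau_2,\dots,\tau_{n-1}$ independent and uniform on $[-\pi,\pi]$. Thus both $\E e^{-\kappa Y}$ and $\PP(Y\leq1)$ have the stated order, and so does $\E e^{-X/4}$.
\end{proof}

\section{Bounded polynomials}

For $z\in\C^n$ put $|z|_1=\sum_j|z_j|$ and
\[
\Phi(z)=|z|_1+\sqrt{|z|_1^2-|s(z)|^2}.
\]
This quantity is unchanged when $z$ is multiplied by a scalar of modulus one, so suppose that $s(z)\geq0$. Choose $w\in\C^n$ with $w_j^2=z_j$. As $\sum_jw_j^2$ is real, the real and imaginary parts of $w$ are orthogonal. So there are orthonormal $f,f'\in\R^n$ and numbers $\alpha\geq\beta\geq0$ with
\begin{equation}\label{EllipseEqn}
w=\alpha f+\ii\beta f',\qquad \alpha^2-\beta^2=s(z),\qquad\alpha^2+\beta^2=|z|_1,\qquad(\alpha+\beta)^2=\Phi(z).
\end{equation}
The next inequality is known. It expresses the extremal function of the simplex, see Lundin~\cite{Lundin} and Baran~\cite{Baran}. We include its short proof.

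\begin{lemma}\label{GrowthLem}
For $p\in P_L$ and $z\in\C^n$ one has $|p(z)|\leq\|p\|_\infty\,\Phi(z)^L$.
\end{lemma}

\begin{proof}
We may assume~\eqref{EllipseEqn}. With coordinatewise squares, write
\[
p\big((y_1f+y_2f')^2\big)=\sum_{k=0}^{2L}c_k\,(y_1+\ii y_2)^k(y_1-\ii y_2)^{2L-k}.
\]
For real $y_1,y_2$ with $y_1^2+y_2^2=1$ the argument of $p$ lies in $\Delta^n$. So $\sum_kc_k\zeta^k$ is bounded by $\|p\|_\infty$ on the unit circle, and hence on the unit disc. Now take $(y_1,y_2)=(\alpha,\ii\beta)$ and $\zeta=(\alpha-\beta)/(\alpha+\beta)$.
\end{proof}

We apply Cauchy's formula at the random point $Z_j=r_je^{\ii\theta_j}$, with radii $r$ and an associated number $\Phi_0$ chosen as follows:
\[
\begin{array}{lll}
r=a,&\Phi_0=2,&\text{if }D=0;\\[2pt]
r=(\lambda,b_1,\dots,b_{n-1})\text{ with }\lambda=(A/M)^2,\quad&\Phi_0=(L/M)^2,\quad&\text{if }D>0,\ M>0;\\[2pt]
r=a,&\Phi_0=1,&\text{if }M=0.
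\end{array}
\]

\begin{proposition}\label{UpperProp}
For every urn,
\begin{equation}\label{TorusEqn}
\Phi(Z)^L\leq\Phi_0^L\,e^{-X/4}\qquad\text{and}\qquad\frac{\Phi_0^L}{|Z^\upsilon|}=\frac{B}{a^\upsilon}.
\end{equation}
Consequently $N(\upsilon)\leq\Gamma(\upsilon)$.
\end{proposition}

\begin{proof}
The equality follows by substitution; for $D,M>0$ use $\prod_{j\geq1}b_j^{\upsilon_j}=Ba^\upsilon$. For the inequality it suffices to show $\Phi(Z)\leq\Phi_0(1-X/4L)$. This is trivial if $M=0$. If $D=0$, it follows from $\Phi(Z)=1+\sqrt{1-X/L}$. In the remaining case put
\[
U=|s(Z)|^2-(\lambda-1)^2=2(\lambda-1)\delta+\delta^2+2\lambda\rho(1-\cos\tau).
\]
From $\lambda-1=DL/M^2$ and~\eqref{XEqn} we get $U-\frac{AL}{M^3}X=\frac DM(2\delta-\delta^2)\geq0$. Therefore
\[
\Phi(Z)=\lambda+1+\sqrt{4\lambda-U}\leq\Phi_0-\frac{U}{4\sqrt\lambda}\leq\Phi_0\Big(1-\frac X{4L}\Big).
\]
Now~\eqref{CauchyEqn} and Lemma~\ref{GrowthLem} give $|p_\upsilon|\leq\Gamma(\upsilon)\|p\|_\infty$, and Lemma~\ref{DualityLem} applies.
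\end{proof}

The same tools show that a large overdraw needs as much negative probability as a mixing measure.

\begin{proposition}\label{FiniteProp}
If $K\geq L^2$, then $N(\upsilon)\lesssim N_K(\upsilon)$.
\end{proposition}

\begin{proof}
For $L=1$ we have $N(\upsilon)=1$. Let $L\geq2$, so that $K-L\geq K/2$. Take $p\in P_L$ with $\|p\|_\infty\leq1$ and put $\tilde p=s^{K-L}p\in P_K$. By~\eqref{HgMnEqn}, $\tilde p_\psi=\sum_\varphi\hg[L](\psi)(\varphi)\,p_\varphi$. Hence $p_\upsilon=\sum_\psi\sigma(\psi)\tilde p_\psi$ for every overdraw $\sigma$, and it suffices to show $|\tilde p_\psi|\lesssim1$.

Put $z_j=(\psi_j/K)e^{\ii\theta_j}$ and $y=1-|s(z)|^2$. By Lemma~\ref{GrowthLem},
\[
|\tilde p(z)|\leq(1+\sqrt y)^L(1-y)^{(K-L)/2}\leq e^{\sqrt{Ky}-Ky/4}\leq e^{2-Ky/8}.
\]
By~\eqref{AlignEqn} and~\eqref{StirlingEqn}, $\E e^{-Ky/8}\lesssim\mm_\psi(\psi/K)$. The claim follows from~\eqref{CauchyEqn}.
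\end{proof}

\section{Test polynomials}

For the lower bound we need polynomials of small norm with one large coefficient. They are built from the following univariate ones. The bound in the first item uses Sonin's classical monotonicity argument, see~\cite[Chapter~VII]{Szego}.

\begin{lemma}\label{HermiteLem}
For each $k\geq1$ there is a real monic polynomial $q_k$ of degree $k$ with the following properties, uniformly in $k$.
\begin{enumerate}
\item $|q_k(t)|\leq3\,(4e)^{-k}e^{2kt}$ for $t\geq0$.
\item $q_k\Big(\dfrac{(1+\zeta)^2}{4\zeta}\Big)=\Big(\dfrac{e^\zeta}{4\zeta}\Big)^k\big(1+O(|\zeta|)\big)$ for $0<|\zeta|\leq1$.
\item $u^kq_k(1/u)=e^{kG(u)}\big(1+O(|u|)\big)$ near $u=0$. Here $G$ is the holomorphic function given by $G(u)=\zeta-2\log(1+\zeta)$ for $u=4\zeta/(1+\zeta)^2$ with $\zeta$ near $0$, so that
\[
G(u)=-\frac u4-\frac{u^2}{16}+O(|u|^3).
\]
\end{enumerate}
\end{lemma}

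\begin{proof}
The Hermite function $h(y)=H_{2k-1}(y)e^{-y^2/2}$ satisfies $h''=(y^2-4k+1)h$. Define the monic polynomial $q_k$ by
\[
h'(y)=-2^{2k-1}(4k)^k\,q_k\big(y^2/4k\big)\,e^{-y^2/2}.
\]
The function $h'^2+(4k-1-y^2)h^2$ has derivative $-2yh^2$, so it is at most its value $h'(0)^2$ at the origin. It equals $h'^2$ wherever $h''=0$, in particular where $|h'|$ is largest. Hence
\[
|h'(y)|\leq|h'(0)|=(2k)!/k!\leq\sqrt2\,(4k/e)^k,
\]
which gives the first item.

The function $(4\zeta)^ke^{-k\zeta}q_k\big((1+\zeta)^2/4\zeta\big)$ is entire and equals $1$ at $\zeta=0$. On the unit circle the argument of $q_k$ is $(1+\operatorname{Re}\zeta)/2$, so there the function is bounded by $3$. Schwarz's lemma gives the second item. The third is a restatement of it, with $\zeta=u/4+u^2/8+O(|u|^3)$.
\end{proof}

\begin{proposition}\label{LowerProp}
For every urn, $N(\upsilon)\gtrsim\Gamma(\upsilon)$.
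\end{proposition}

\begin{proof}
Monochrome urns have $\Gamma=1\leq N$. Absent colours affect neither side, so we may assume that all $n\geq2$ colours occur. There are finitely many urns of each size. It therefore suffices to show that $N/\Gamma$ cannot tend to zero along a sequence of urns with $L\to\infty$. After passing to a subsequence we are in one of three cases. Below, $T_k$ is the Chebyshev polynomial and $s=s(z)$.

\medskip\noindent\textbf{Case 1: $D=0$.} Define $p\in P_L$ by
\[
p(z)=\prod_j(2a_js)^{\upsilon_j}\,q_{\upsilon_j}\Big(\frac{z_j}{2a_js}\Big).
\]
On the simplex, the exponentials from Lemma~\ref{HermiteLem}(1) multiply to $\prod_je^{Lx_j}=e^L$. Hence
\begin{equation}\label{NormOneEqn}
\|p\|_\infty\leq3^n\,2^{-L}a^\upsilon .
\end{equation}
We claim that the coefficient $c$ of $z^\upsilon$ in $p$ is $(2+o(1))\,\E e^{-X}$. Together with Lemma~\ref{WalkLem}(2) this gives
\[
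N(\upsilon)\geq\frac{|p_\upsilon|}{\|p\|_\infty}\geq\frac{2^L|c|}{3^n\,\mm_\upsilon(a)}\gtrsim\Gamma(\upsilon).
\]

To prove the claim we deform the torus in Cauchy's formula until the integrand is almost positive. Put $S=W/L$, so that $X=L|S|^2$. Fix a small $\eta\in(0,1/2)$ and a smooth function $\chi=\chi(S)$ with values in $[0,1]$, equal to $1$ for $|S|\leq\eta/2$ and to $0$ for $|S|\geq\eta$. Consider the cycle
\[
z_j=a_j\big(e^{\ii\theta_j}+\chi S\big).
\]
Since $|\chi S|<1/2$, it is homotopic to the torus $|z_j|=a_j$ inside $(\C\setminus\{0\})^n$. The form $p(z)z^{-\upsilon}\bigwedge_jdz_j/z_j$ is closed there, so
\[
c=\E\Big[\frac{p(z)}{z^\upsilon}\,\mathcal J\Big],\qquad
\mathcal J=\det\Big(\frac1{\ii z_j}\frac{\partial z_j}{\partial\theta_k}\Big)_{j,k}.
\]
The factors $a_j$ cancel in each row, so $\mathcal J=O(1)$. For $|S|<\eta/2$ the entries are $(\mathbf 1_{j=k}+a_k)e^{\ii\theta_k}/(e^{\ii\theta_j}+S)$. As $\det(\mathbf 1_{j=k}+a_k)=1+\sum_ka_k=2$, we have $\mathcal J=2+O(|S|)$ there.

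Let $|S|\leq\eta$ and put $v_j=Se^{-\ii\theta_j}$. On the cycle $s=(1+\chi)S$, so that
\[
u_j:=\frac{2a_js}{z_j}=\frac{2(1+\chi)v_j}{1+\chi v_j},\qquad
G(u_j)=-\frac{1+\chi}2\,v_j-\frac{1-\chi^2}4\,v_j^2+O(|S|^3).
\]
Since $\sum_ja_jv_j=|S|^2$, Lemma~\ref{HermiteLem}(3) gives
\begin{equation}\label{CycleEqn}
\frac{p(z)}{z^\upsilon}=\big(1+O(|S|)\big)\exp\Big(-\frac{1+\chi}2X-\frac{1-\chi^2}4L\sum_ja_jv_j^2+O(L|S|^3)\Big),
\end{equation}
with constants independent of $\eta$. For $\eta$ small enough this is $O(e^{-X/5})$. For $|S|\geq\eta$ we have $z=Z$, and the same bound follows from~\eqref{NormOneEqn}, \eqref{TorusEqn} and Lemma~\ref{GrowthLem}.

The region $|S|>L^{-2/5}$ thus contributes $O(\exp(-L^{1/5}/5))$, both to $c$ and to $\E e^{-X}$. This is $o(\E e^{-X})$ by Lemma~\ref{WalkLem}(1). On the remaining region $\chi=1$ for large $L$, so the oscillating term in~\eqref{CycleEqn} vanishes and the integrand is $(2+o(1))e^{-X}$, uniformly. This proves the claim.

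\medskip\noindent\textbf{Case 2: $D>0$ and $D/L\to0$.} Now $\varepsilon\to0$ and $A\sim M\sim L/2$. Define $p\in P_L$ by
\[
p(z)=s^A\,T_D\Big(\frac{2z_0}s-1\Big)\,q_M\Big(\frac{z_0}s\Big)\prod_{j\geq1}(b_js)^{\upsilon_j}\,q_{\upsilon_j}\Big(\frac{z_j}{b_js}\Big).
\]
Lemma~\ref{HermiteLem}(1) gives $\|p\|_\infty\leq3^n4^{-2M}Ba^\upsilon$. Put $F=2\cdot4^{2M}B^{-2}\,p(Z)/Z^\upsilon$. By~\eqref{CauchyEqn}, \eqref{TorusEqn} and Lemma~\ref{GrowthLem},
\begin{equation}\label{FEqn}
N(\upsilon)\gtrsim\frac{B}{\mm_\upsilon(a)}\,|\E F|\qquad\text{and}\qquad|F|\lesssim e^{-X/4}.
\end{equation}

We first evaluate $F$ on the region $Y\leq R$, for fixed $R$. All error terms are uniform on this region. As $F$ is invariant under a common rotation of the angles, we may assume $V=\rho$ and $Z_0=-\lambda e^{\ii\tau}$. Then
\[
\tau=O(L^{-1/2}),\qquad\delta=O\big(1/(L\varepsilon)\big)=O(L^{-1/2}),\qquad 0\neq s=\rho-\lambda e^{\ii\tau}=O(\varepsilon).
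\]
Put $\omega=(\ii\tau-\log\rho)/2$, $\xi=(A/M)e^\omega$ and $\zeta=(1-\xi)/(1+\xi)=O(\varepsilon)$. These satisfy
\[
Z_0=-\rho\xi^2,\qquad\frac s\zeta=\rho(1+\xi)^2,\qquad\frac s\rho=\frac{4\zeta}{(1+\zeta)^2},\qquad\frac{Z_0}s=\frac{(1-\zeta)^2}{-4\zeta}.
\]
We have $T_D(2Z_0/s-1)=\frac12\big((-\zeta)^{-D}+(-\zeta)^D\big)$. With Lemma~\ref{HermiteLem}(2), applied at $-\zeta$, this yields
\begin{equation}\label{FirstFactorEqn}
T_D\Big(\frac{2Z_0}s-1\Big)\,q_M\Big(\frac{Z_0}s\Big)=\tfrac12\,4^{-M}(-\zeta)^{-A}e^{-M\zeta}\,(1+o(1)).
\end{equation}

For the other factors write $G(sv)=-sv/4+s^2g(v)$. The first two derivatives of $g$ are $O(1)$ on $|v|\leq2$. Under the weights $b_j$ the points $e^{-\ii\theta_j}$ have mean $\rho$ and variance $1-\rho^2$. So Taylor's theorem gives $\sum_{j\geq1}b_j\,g(e^{-\ii\theta_j})=g(\rho)+O(\delta)=g(1/\rho)+O(\delta)$, and therefore
\[
\sum_{j\geq1}\upsilon_j\,G(se^{-\ii\theta_j})-MG(s/\rho)=-\frac{Ms}4\Big(\rho-\frac1\rho\Big)+O(M|s|^2\delta)=\frac{Ms\delta}2+o(1).
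\]
By Lemma~\ref{HermiteLem}(3), the product over $j\geq1$ in $p(Z)$ thus equals
\[
\prod_{j\geq1}Z_j^{\upsilon_j}\cdot\Big(\frac{se^\zeta}{4\zeta\rho}\Big)^Me^{Ms\delta/2}\,(1+o(1)).
\]
Combining this with~\eqref{FirstFactorEqn} gives $F=B^{-2}(1+\xi)^{2L}\xi^{-2A}e^{Ms\delta/2}(1+o(1))$. Here
\begin{align*}
B^{-2}(1+\xi)^{2L}\xi^{-2A}&=\Big(\frac{M+Ae^\omega}L\Big)^{2L}e^{-2A\omega}
=\exp\Big(\frac L{16}(\delta+\ii\tau)^2+o(1)\Big),\\
\frac{Ms\delta}2&=-D\delta-\frac L4\delta^2-\frac{\ii L}4\tau\delta+o(1).
\end{align*}
Hence $F-F_0\to0$ uniformly on $Y\leq R$, where
\[
F_0=\exp\Big(-D\delta-\frac L4\delta^2-\frac L{16}(\tau+\ii\delta)^2\Big).
\]

On the whole torus, \eqref{XEqn} gives $X\leq D\delta+L\delta^2/4+L\tau^2/4$, so that $|F_0|\leq e^{-X/4}$. By~\eqref{FEqn} and Lemma~\ref{WalkLem}(3), there is a constant $\kappa>0$ with $|F-F_0|\lesssim e^{-2\kappa Y}$. As $R$ was arbitrary, $e^{\kappa Y}|F-F_0|\to0$ uniformly, and so $\E|F-F_0|=o(\E e^{-X/4})$.

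It remains to integrate $F_0$, first over $\tau$. Extending the range of $\tau$ to $\R$ costs $O(e^{-L/2})$, and the resulting Gaussian integral does not depend on the shift $\ii\delta$. Thus, for large $L$,
\[
\E F_0=\frac2{\sqrt{\pi L}}\,\E e^{-D\delta-L\delta^2/4}+O(e^{-L/2})
\gtrsim L^{-1/2}\,\PP(M\varepsilon\delta\leq1)\gtrsim\PP(Y\leq1)\asymp\E e^{-X/4}.
\]
The error term is absorbed because of Lemma~\ref{WalkLem}(1). Now~\eqref{FEqn} gives $N(\upsilon)\gtrsim\Gamma(\upsilon)$.

\medskip\noindent\textbf{Case 3: $D/L\geq\eta$ for a fixed $\eta>0$.} Here $\varepsilon\asymp1$ and $\upsilon_1\asymp M$, so $\Gamma(\upsilon)\asymp B$ by~\eqref{StirlingEqn} and Lemma~\ref{WalkLem}(3). The polynomial
\[
p(x)=\sum_k(-1)^k\binom{2L}{2k}x_0^{L-k}(x_1+\dots+x_{n-1})^k
\]
equals $T_L(2x_0-1)$ on $\Delta^n$, so it has norm $1$. By Stirling's formula, $|p_\upsilon|=\binom{2L}{2M}\big/\binom LM\asymp B$.
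\end{proof}

\section{Dual bases}

The dual Dirichlet distribution $\DDir(\upsilon)$ of~\cite{JS} has as density the unique polynomial function $\dd_\upsilon$ of degree at most $L$ on $\Delta^n$ with $\int\mm_\varphi\dd_\upsilon\,dx=\mathbf 1_{\varphi=\upsilon}$ for all $\varphi\in\Mlt[L]$. It represents $\upsilon$, and $\shg[K](\upsilon)=\int\mn[K](x)\,\dd_\upsilon(x)\,dx$.

To estimate its norm we need an explicit formula, which~\cite{JS} leaves as further work. Multivariate dual Bernstein bases have been computed in other forms, see for instance~\cite{ZS,LKW}, and we claim no priority for the next lemma. Let $\ell_k(t)=\sum_m\binom km(-t)^m/m!$ be the Laguerre polynomial.

\begin{lemma}\label{LaguerreLem}
For $\upsilon\in\Mlt[L]$ and $x\in\Delta^n$,
\[
\dd_\upsilon(x)=\frac{(-1)^L}{L!}\int_0^\infty t^{L+n-1}e^{-t}\prod_j\ell_{\upsilon_j}(tx_j)\,dt .
\]
\end{lemma}

\begin{proof}
The right-hand side is a polynomial of degree at most $L$. After the substitution $y=tx$, its integral against $\mm_\varphi$ becomes
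\[
\frac{(-1)^L}{\varphi!}\prod_j\int_0^\infty y_j^{\varphi_j}\,\ell_{\upsilon_j}(y_j)\,e^{-y_j}\,dy_j .
\]
The $j$-th integral is $0$ if $\varphi_j<\upsilon_j$, and $(-1)^{\upsilon_j}\upsilon_j!$ if $\varphi_j=\upsilon_j$. Every $\varphi\neq\upsilon$ of size $L$ has some $\varphi_j<\upsilon_j$.
\end{proof}

The dual basis is collected in the kernel $\mathcal K(z,x)=\sum_{\varphi\in\Mlt[L]}\mm_\varphi(z)\,\dd_\varphi(x)$. The next proof writes it as an average of Gegenbauer polynomials, a type of formula due to Xu~\cite{Xu}.

\begin{lemma}\label{KernelLem}
For all $z\in\C^n$ one has $\int|\mathcal K(z,x)|\,dx\lesssim L^{2n-1}\Phi(z)^L$. If $\Phi(z)\geq(1+\eta)|z|_1$ for a fixed $\eta>0$, then $\int|\mathcal K(z,x)|\,dx\lesssim\Phi(z)^L$.
\end{lemma}

\begin{proof}
We may assume~\eqref{EllipseEqn} and, by continuity, $\beta>0$. Write $s=s(z)$ and $\gamma=\sum_jw_j\sqrt{x_j}\cos\vartheta_j$, with new independent uniform angles $\vartheta_j$. The Bessel function $J_0$ satisfies $J_0(y)=\E e^{\ii y\cos\vartheta}$ and $\sum_k\ell_k(t)y^k/k!=e^yJ_0(2\sqrt{yt})$. Summing over multisets of all sizes, we get
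\[
\sum_\varphi\frac{z^\varphi}{\varphi!}\prod_j\ell_{\varphi_j}(tx_j)=e^s\,\E\cos\big(2\sqrt t\,\gamma\big).
\]
Taking the part of degree $L$ in $z$ and using Lemma~\ref{LaguerreLem} gives
\[
\mathcal K(z,x)=\E\sum_{k=0}^L\frac{(L+k+n-1)!}{(L-k)!\,(2k)!}(-s)^{L-k}(2\gamma)^{2k}=(n-1)!\;\E\,Q(\gamma),
\]
where $Q(\gamma)$ is the coefficient of $t^{2L}$ in $(1-2\gamma t+st^2)^{-n}$.

If $x$ is uniform on $\Delta^n$, then $(\sqrt{x_j}e^{\ii\vartheta_j})_j$ is uniform on the unit sphere of $\R^{2n}$. Hence $\int|\mathcal K(z,x)|\,dx\leq\E|Q(\gamma)|$, where now $\gamma=\alpha y_1+\ii\beta y_2$ for two coordinates $y_1,y_2$ of a uniform point on that sphere. With $R=(y_1^2+y_2^2)^{1/2}$, the variable $1-R^2$ has density $(n-1)v^{n-2}$ on $[0,1]$.

Factor $1-2\gamma t+st^2=(1-\zeta_1t)(1-\zeta_2t)$ with $|\zeta_1|\geq|\zeta_2|$. Since $\zeta_1\zeta_2=s\geq0$, we can write $\zeta_1=(\alpha'+\beta')e^{\ii\omega}$ and $\zeta_2=(\alpha'-\beta')e^{-\ii\omega}$, with $\alpha'\geq\beta'\geq0$ and $\alpha'^2-\beta'^2=s$. Then $\gamma=\alpha'\cos\omega+\ii\beta'\sin\omega$. Putting $h=\alpha^2-\alpha'^2=\beta^2-\beta'^2$ we find
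\[
1-R^2=h\Big(\frac{\cos^2\omega}{\alpha^2}+\frac{\sin^2\omega}{\beta^2}\Big),\qquad\text{so that}\qquad h\geq\beta^2(1-R^2)\geq0.
\]
Thus $|\zeta_1|\leq\alpha+R\beta$, while $|\zeta_2|\leq\sqrt s\leq\alpha$. Expanding the two factors gives
\[
|Q(\gamma)|\lesssim L^{n-1}(\alpha+R\beta)^{2L}\sum_{k=0}^{2L}(k+1)^{n-1}\big(\sqrt s/\alpha\big)^k .
\]
This proves the first bound. If $\Phi(z)\geq(1+\eta)|z|_1$, then $\beta\geq\eta\alpha/2$. In that case the sum is $O(1)$, and $(\alpha+R\beta)^{2L}\leq\Phi(z)^Le^{-\eta L(1-R^2)/4}$. The last exponential has mean $O(L^{1-n})$, which proves the second bound.
\end{proof}

\begin{proposition}\label{DDirProp}
For every urn, $\|\DDir(\upsilon)\|_1\lesssim L^{2n-1}\Gamma(\upsilon)$. If $A\leq(1-\eta)L$ for a fixed $\eta>0$, then $\|\DDir(\upsilon)\|_1\lesssim\Gamma(\upsilon)$.
\end{proposition}

\begin{proof}
By~\eqref{CauchyEqn} we have $\dd_\upsilon(x)=\E[\mathcal K(Z,x)/\mm_\upsilon(Z)]$. So by~\eqref{TorusEqn},
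\[
\|\DDir(\upsilon)\|_1\leq\frac B{\mm_\upsilon(a)}\;\E\Big[\Phi_0^{-L}\int|\mathcal K(Z,x)|\,dx\Big].
\]
The first claim follows from Lemma~\ref{KernelLem} and~\eqref{TorusEqn}.

Now let $A\leq(1-\eta)L$. The ratio $\Phi_0/|Z|_1$ is $2$ if $D=0$, and $L^2/(A^2+M^2)\geq L/A$ if $D>0$. In both cases it is at least $1+\eta$. Where $\Phi(Z)\geq(1+\eta/2)|Z|_1$, the expression in brackets is $O(e^{-X/4})$, by the second bound of Lemma~\ref{KernelLem}. Elsewhere, by the first bound, it is at most a constant times
\[
L^{2n-1}\Big(\frac{1+\eta/2}{1+\eta}\Big)^L\lesssim L^{-n/2}\lesssim\E e^{-X/4}.\qedhere
\]
\end{proof}

\section{Least negativity and dual Dirichlet}

The preceding estimates combine into the main result. Recall $\Gamma(\upsilon)$ from Definition~\ref{GammaDef}.

\begin{theorem}\label{MainThm}
For each $n\geq2$ there is a constant $c_n>0$ such that the following holds for every urn $\upsilon$ of size $L\geq1$ on $n$ colours, and for every $K\geq L^2$.
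\begin{enumerate}
\item The least total variations of an overdraw and of a mixing measure satisfy
\[
c_n\,\Gamma(\upsilon)\;\leq\;N_K(\upsilon)\;\leq\;N(\upsilon)\;\leq\;\Gamma(\upsilon).
\]
\item If no colour has more than $(1-\eta)L$ balls, where $\eta>0$, then
\[
\|\DDir(\upsilon)\|_1\leq C_{n,\eta}\,N(\upsilon)\qquad\text{and}\qquad\|\shg[K](\upsilon)\|_1\leq C_{n,\eta}\,N_K(\upsilon),
\]
for a constant $C_{n,\eta}$ depending only on $n$ and $\eta$.
\item If one colour has a strict majority, then, with $\varepsilon=D/L+L^{-1/2}$,
\[
N(\upsilon)\asymp\frac{L^L}{A^AM^M}\prod_{j\geq2}\Big(\frac{1+\upsilon_j}{1+\varepsilon\upsilon_j}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

The second item says that no factorisation of the form~\eqref{FactorEqn} improves on that of Jacobs and Stein by more than a constant. Its hypothesis cannot be dropped, see Example~\ref{MonoEx}.

\begin{proof}
The first item combines Lemma~\ref{DualityLem}(1) with Propositions~\ref{UpperProp}, \ref{FiniteProp} and~\ref{LowerProp}. The second follows from the first and Proposition~\ref{DDirProp}, since $\|\shg[K](\upsilon)\|_1\leq\|\DDir(\upsilon)\|_1$. The third is trivial for $M=0$. For $M>0$ it follows from the first, together with Lemma~\ref{WalkLem}(3), \eqref{StirlingEqn} and $\upsilon_1\asymp M$.
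\end{proof}

One always has $\|p\|_\infty\leq\max_\varphi|p_\varphi|$, with equality for $p=s^L$. By Lemma~\ref{DualityLem}(2), the sup-norm condition number of the Bernstein basis is therefore
\[
\kappa_n(L):=\max_{0\neq p\in P_L}\frac{\max_\varphi|p_\varphi|}{\|p\|_\infty}=\max_{\upsilon\in\Mlt[L]}N(\upsilon).
\]

\begin{corollary}\label{WorstCor}
For fixed $n\geq2$ and all $L\geq2$,
\[
\kappa_n(L)\;\asymp\;\max_{\upsilon\in\Mlt[L]}\|\DDir(\upsilon)\|_1\;\asymp\;2^Lg_n(L),\qquad
g_n(L)=\begin{cases}1&n=2,\\ L^{1/4}&n=3,\\ L^{1/2}\log L&n=4,\\ L^{(n-3)/2}&n\geq5.\end{cases}
\]
\end{corollary}

\begin{proof}
Put $S=W/L$. As in Kluyver's treatment~\cite{Kluyver} of planar walks, we use that $S$ has the radial characteristic function $\prod_jJ_0(a_jt)$. Fourier inversion of a Gaussian gives, for $T>0$,
\begin{equation}\label{BesselEqn}
\E e^{-T|S|^2/4}=\frac2T\int_0^\infty e^{-t^2/T}\prod_jJ_0(a_jt)\;t\,dt .
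\end{equation}
Suppose that $m\geq2$ colours occur in $\upsilon$. By~\eqref{StirlingEqn}, $1/\mm_\upsilon(a)\asymp L^{(m-1)/2}\prod_{j<m}\sqrt{a_j}$. Pinsker's inequality gives $B\leq2^Le^{-D^2/2L}$. Using~\eqref{BesselEqn} and $|J_0(y)|\lesssim\min(1,y^{-1/2})$ we obtain
\[
\Gamma(\upsilon)\lesssim2^Le^{-D^2/4L}\,L^{(m-3)/2}\int_0^\infty e^{-t^2/L}\min(1,t^{-m/2})\,t\,dt\;\asymp\;2^Le^{-D^2/4L}\,g_m(L).
\]
Since $g_m\lesssim g_n$, we have $\Gamma(\upsilon)\lesssim2^Le^{-D^2/4L}g_n(L)$. This also holds for monochrome urns, where $\Gamma=1$. Now apply the second bound of Proposition~\ref{DDirProp} if $A\leq3L/4$. Otherwise apply the first, where $e^{-D^2/4L}\leq e^{-L/16}$ absorbs the power of $L$. This shows $N(\upsilon)\leq\|\DDir(\upsilon)\|_1\lesssim2^Lg_n(L)$.

For the lower bound we may take $L$ large. If $n\leq3$, take $A=\lfloor L/2\rfloor+1$ and divide the other balls as evenly as possible. Then $B\asymp2^L$ and $\varepsilon\asymp L^{-1/2}$, so Theorem~\ref{MainThm}(3) gives $N(\upsilon)\asymp2^LL^{(n-2)/4}$.

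If $n\geq4$, divide all balls as evenly as possible. Then $D=0$, and $S$ is within $n/L$ of $S_0=\frac1n\sum_je^{\ii\theta_j}$. By Theorem~\ref{MainThm}(1),
\[
N(\upsilon)\gtrsim2^LL^{(n-1)/2}\,\E e^{-L|S_0|^2/2}.
\]
At the regular $n$-gon the map $S_0$ vanishes and is a submersion onto $\C$. Hence the expectation is $\gtrsim1/L$, which settles $n\geq5$. For $n=4$, formula~\eqref{BesselEqn} shows that the expectation equals
\[
\frac1L\int_0^\infty e^{-t^2/2L}J_0(t/4)^4\,t\,dt\;\gtrsim\;\frac{\log L}L,
\]
because the integrand is nonnegative and $J_0(y)=\sqrt{2/(\pi y)}\cos(y-\pi/4)+O(y^{-3/2})$.
\end{proof}

\section{Conclusions and further work}

For a fixed number of colours, the negative probability needed to overdraw an urn is governed by a planar walk whose step lengths are the multiplicities. The dual Dirichlet distribution, which Jacobs and Stein propose as the canonical choice, is within a constant of the best choice in the worst case, and for every urn that is not nearly monochrome.

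Three questions remain. We have not computed the constants $c_n$, or their dependence on $n$. We do not know whether $\kappa_n(L)/(2^Lg_n(L))$ converges for $n\geq3$. Finally, for overdraws of size $L<K<L^2$ we have proved only the upper bound $N_K(\upsilon)\leq\Gamma(\upsilon)$.

\appendix

\section{Examples}

\begin{example}
With three colours the evenly filled urn is not the worst one. For $\upsilon=k\ket0+k\ket1+k\ket2$ the map $S=W/L$ vanishes only at equilateral triangles, where it is a submersion. So $\E e^{-X/4}\asymp1/L$ and $N(\upsilon)\asymp2^L$. For $\upsilon=(2k+1)\ket0+k\ket1+k\ket2$, Theorem~\ref{MainThm}(3) gives the larger order $2^LL^{1/4}$. For $\upsilon=(L-2)\ket0+1\ket1+1\ket2$ it gives only $L^2$.
\end{example}

\begin{example}\label{MonoEx}
The monochrome urn $\upsilon=L\ket0$ is represented by a point mass, so $N(\upsilon)=1$. Lemma~\ref{LaguerreLem} identifies its dual Dirichlet density as a Jacobi polynomial:
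\[
\dd_\upsilon(x)=\frac{(L+n-1)!}{L!}\,P_L^{(n-1,0)}(2x_0-1).
\]
For $n=3$ and $L=2$ this is $12-120x_0+180x_0^2$, which agrees on the simplex with the polynomial computed in~\cite[Appendix~A]{JS}. By~\cite[Theorem~7.34]{Szego}, for fixed $\alpha,\beta,\mu>-1$ with $2\mu>\alpha-3/2$,
\[
\int_0^1(1-t)^\mu\,\big|P_L^{(\alpha,\beta)}(t)\big|\,dt\asymp L^{-1/2}.
\]
The marginal of $dx$ in $x_0$ is proportional to $(1-x_0)^{n-2}$. Applying the estimate to $x_0\geq1/2$ and, after reflection, to $x_0\leq1/2$ gives $\|\DDir(\upsilon)\|_1\asymp L^{n-3/2}$, which is unbounded.
\end{example}

\section{Postponed proof}\label{ProofAppendix}

\begin{proof}[Proof of Lemma~\ref{WalkLem}(2)]
Write $U(x,r)$ for the closed ball with centre $x$ and radius $r$. Call a probability measure $\mu$ on $\R$ or $\C$ \emph{doubling}, with constant $C$, if $\mu(U(x,2r))\leq C\mu(U(x,r))$ for all $r>0$ and all $x$ in the support of $\mu$. We show that a planar walk with $m$ steps has a doubling law, with a constant that depends on $m$ but not on the step lengths.

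First, for $v,l\geq0$ the law of $T=|v+le^{\ii\theta}|$ is doubling with an absolute constant. This is trivial if $vl=0$. Otherwise $T^2$ is an affine image of $\cos\theta$. The law of $\cos\theta$ is doubling, since it gives mass $\asymp r/\sqrt{1-|x|+r}$ to $U(x,r)$ for $|x|\leq1$ and $r\leq1$. For $t$ in the support of $T$ and $h=r\max(t,r)$ we have
\[
|T-t|\leq2r\ \Longrightarrow\ |T^2-t^2|\leq8h,\qquad\quad|T^2-t^2|\leq h\ \Longrightarrow\ |T-t|\leq r .
\]
So the property passes from $T^2$ to $T$.

We now use induction on $m$, starting from the point mass at $m=0$. Let $\mu$ be the law after $m$ steps. It is rotation invariant, with support $\{y:|y|\in I\}$ for a compact interval $I$. Put $f_r(t)=\mu(U(t,r))$ for $t\geq0$. Let $\mu'$ be the law after a further step of length $l$, and let $x$ be in its support. Then
\[
\mu'(U(x,r))=\int f_r\,d\nu,
\]
where $\nu$ is the law of $\big||x|+le^{\ii\theta}\big|$. The support of $\nu$ is an interval $J$ that meets $I$.

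On $I$ we have $f_{2r}\lesssim f_r$ by induction. A point $t\in J\setminus I$ with $f_{2r}(t)>0$ lies within $2r$ of the nearest endpoint $t_0$ of $I$, and this endpoint lies in $J$. For each of the at most two endpoints, such points contribute to $\int f_{2r}\,d\nu$ at most
\[
\nu(U(t_0,2r))\,f_{4r}(t_0)\;\lesssim\;\nu(U(t_0,r/2))\,f_{r/2}(t_0)\;\leq\;\int f_r\,d\nu .
\]
This completes the induction.

If $D=0$, the origin is in the support of $W$. Hence $\PP(X\leq4^k)\leq C^k\,\PP(X\leq1)$ for a constant $C$ depending only on $n$, and
\[
\E e^{-X/4}\leq\PP(X\leq1)\Big(1+\sum_{k\geq1}C^k\exp(-4^{k-2})\Big)\lesssim\E e^{-X}.\qedhere
\]
\end{proof}

\end{document}
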